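# Two Generic Feature Tracks Determine Structure and Motion up to Similarity in Every Finite-Dimensional Analytic Motion Model with Parallax

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many feature points a calibrated camera must track when the relative motion obeys a model. The model may be any connected, finite-dimensional family of continuous rigid motions that is analytic in its parameters and in which the camera center moves relative to the target. For almost every motion and almost every pair of points, the two noise-free image tracks determine the motion and the points, globally within the model and up to one constant similarity. No inertial measurements are required, and the number of unknown parameters is arbitrary. One track fails for some models, and the planar analogue is false. When the points are known markers, three of them generically remove all ambiguity, without a prior estimate. For analytic second-order dynamics, two known markers generically give local observability exactly when the dual acceleration depends on the pose. If the dynamics are defined and solvable on the whole state space, one integer decides whether they also give global observability.

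## I. Introduction

A vehicle that inspects or docks with an uncooperative target must estimate relative pose from the features that remain visible. Occlusion and poor lighting can leave very few. It is therefore important to know how many features a motion model can replace.

Without a model the counts are classical. Three known markers leave up to four poses in a single image, and a fourth marker is normally used to choose among them [2]. Unknown points are needed in larger numbers, five for two calibrated views.

Andrews and Morgansen [1] study this problem with dual quaternion dynamics and unspecified forces and torques. They give a local observability condition for three non-collinear markers, rely on a prior estimate in place of the fourth, and suggest that physical models could reduce the number of features much further. Their rank condition must be read away from the danger cylinder of the three-point problem [2], [3], because Lemma 2 of [1] tests the basis vectors of a nullspace but not their combinations. That condition is not used here.

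Known reductions depend on extra sensors or on a particular model. Measured velocities or inertial data are used in [4], [5]. Martinelli [6] obtains local observability from two features when at most three of the six camera motion components are unknown inputs. Constant-rate, polynomial and Poinsot motions are treated in [7]–[9]. The closest recent results are the minimal problems of [10], [11], some with only one or two points, which are established by computation for specific low-degree motion models. General theorems on generic observability [12] perturb the output function arbitrarily, whereas moving two markers supplies only six parameters.

The first contribution is a count that holds for all models at once, and appears to be the first of its kind below three points. Consider any connected finite-dimensional analytic model in which the camera center moves relative to the target. For almost every motion and pair of points, two tracks determine both, up to a constant similarity (Theorem 3). The model may contain unknown inertia, internal states, force parameters, camera motion or spline coefficients, in any finite number. Two is the least number with this property.

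The second contribution concerns known markers, the setting of [1]. The generic ambiguity left by two markers is then at most a constant rotation about the line joining them. An integer attached to the model, called its anchoring rank, governs whether this rotation survives (Theorems 4 and 5). For almost every state and placement, the constant dual velocity model needs three markers. Two suffice globally for a rigid body of known inertia, seen from a camera of known motion, under any analytic torque and any analytic force that is independent of its angular velocity.

The proofs use several existing ideas. A generic ambiguity persists under perturbation and can be differentiated, as in generic global rigidity [13]. Here the derivative places the ambiguity in one finitely generated algebra for all times, where the unit theorem of Rosenlicht and Samuel [14], [15] applies. A factorization familiar from paraunitary matrices and motion polynomials [16], [17] removes the remaining time dependence. The passage to finitely many frames follows Sontag [18].

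Section II defines motion models, and Section III develops the observability tools. Position and unit vector measurements are treated in Sections IV and V. Section VI classifies models for known markers, Section VII gives examples, and Section VIII concludes.

## II. Rigid Body Framework

### Poses and Twists

A pose $g\in SE(3)$ maps target coordinates to camera coordinates by $gq=Rq+r$. The camera center in target coordinates is $c=-R^\top r$. A twist $\xi\in\mathfrak{se}(3)$ is regarded as a vector field $q\mapsto\xi(q)$ on $\mathbb R^3$. The cross product matrix of $u$ is $[u]_\times$. Throughout, analytic means real analytic, and manifolds are second countable.

### Motion Models

Fix $\mathcal T=[0,T]$ with $T>0$. A *motion model* is a connected analytic manifold $Z$ of finite dimension $N$, with a continuous map
$$Z\times\mathcal T\to SE(3),\qquad (z,t)\mapsto g_z(t),$$
that is analytic in $z$ for each $t$. Different parameters may give the same motion.

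The model has *parallax* if $c_z(t)$ is nonconstant for some $z$. By analyticity there is then a time $t_1$ with $c_z(t_1)\ne c_z(0)$ for almost every $z$.

For two target points $p=(p_1,p_2)$, put
$$d=p_1-p_2,\qquad u_i=p_i-c_z(t).$$
The pair $(z,p)$ is *admissible* if $d\neq0$ and $u_1,u_2\ne0$ on $\mathcal T$. This is an open condition. The position and unit vector measurements are
$$x_i=g_z(t)p_i=R_z(t)u_i,\qquad y_i=x_i/\|x_i\|.$$
The *marker line* is the line through $p_1$ and $p_2$. "Almost every" refers to Lebesgue measure in charts.

### Rigid Body Dynamics

A *second-order model* is given by
$$\dot g=\omega g,\qquad \dot\omega=F(t,g,\omega). \tag{1}$$
Here $F$ is analytic for $t$ near $\mathcal T$ and for $(g,\omega)$ in a connected open subset of $SE(3)\times\mathfrak{se}(3)$. The parameter $z=(g(0),\omega(0))$ ranges over a connected open set $Z$ of states whose solutions exist on $\mathcal T$.

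In dual quaternion notation, $\omega$ is the dual velocity in camera coordinates, and (1) is the form of the relative dynamics in [1]. Such a model has parallax because the initial velocity is free.

## III. Nonlinear Observability

Let $o$ denote either $x=(x_1,x_2)$ or $y=(y_1,y_2)$. Two admissible pairs are *indistinguishable* if their outputs $o$ agree on $\mathcal T$. If $(z',p)$ is indistinguishable from $(z,p)$, then $z'$ is called a *ghost* of $(z,p)$. The system is *globally observable* at $(z,p)$ if every ghost has $g_{z'}=g_z$. It is *locally observable* if this holds for all ghosts near $z$.

A *sample* is one component of $o$ at one time. Let $k$ be the largest number of samples whose $z$-differentials are independent at some admissible pair. Call an admissible pair *regular* if $k$ samples are independent there.

Any $k$ samples are analytic off finitely many closed submanifolds of codimension three, hence on a connected set. Regular pairs therefore form an open set of full measure among admissible pairs. Near a regular pair, $k$ independent samples $\varphi$ extend to coordinates $(\varphi,\eta,p)$ on a box. By maximality of $k$, every sample is a function of $(\varphi,p)$ alone on this box.

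**Lemma 1.** *The common zero set of any family of analytic functions on an analytic manifold is a countable union of analytic submanifolds.*

*Proof.* Work in countably many connected charts. In each, either all the functions vanish identically, or one of them, $f$, does not. In the second case every zero of $f$ lies on one of the countably many hypersurfaces $\{\partial^\beta f=0,\ \nabla\partial^\beta f\ne0\}$. Restrict to these and induct on the dimension. ∎

**Lemma 2.** *Let $B$ be an open set of triples $(z,p,z')$. Suppose the admissible pairs $(z,p)$ having a ghost $z'$ with $(z,p,z')\in B$ do not form a null set. Then there are such a triple $(z_0,p_0,z_0')$ and analytic maps $\Psi(z,p)$ and $\bar\Psi(z',p)$, defined near $(z_0,p_0)$ and $(z_0',p_0)$, with these properties:*

1. *$\Psi(z_0,p_0)=z_0'$.*
2. *For fixed $p$, the two maps are local inverses of each other.*
3. *Each map assigns a ghost to its argument.*

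*Proof.* Apply Lemma 1 to the triples in $B$ for which $(z,p)$ is regular and $z'$ is a ghost. One of the resulting submanifolds has a non-null projection to $(z,p)$. By Sard's theorem the projection is a submersion at some point $(z_0,p_0,z_0')$. It therefore has a local analytic section $z'=\Psi_0(z,p)$ through that point.

Choose $k$ samples $\varphi$ that are independent at $(z_0,p_0)$. Since $\varphi(\Psi_0(z,p),p)=\varphi(z,p)$, the chain rule makes them independent at $(z_0',p_0)$ too. Take boxes with coordinates $(\varphi,\eta,p)$ and $(\varphi,\eta',p)$ at the two points, with $\eta$ and $\eta'$ vanishing there.

On each box the output is a function of $(\varphi,p)$. The section $\Psi_0$ shows that the two functions agree on a neighborhood that is independent of $t$. Define $\Psi$ and $\bar\Psi$ by keeping $(\varphi,p)$ and setting $\eta'=\eta$. ∎

The next lemma is a continuous-parameter form of Rosenlicht's lemma on units. It rests on the following theorem [14], [15]: *if $\mathcal A$ is a finitely generated $\mathbb C$-algebra without zero divisors, then $\mathcal A^\times/\mathbb C^\times$ is a finitely generated group.* A meromorphic function here means a quotient of analytic functions.

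**Lemma 3.** *Let $\mathcal A$ be a finitely generated real or complex algebra of meromorphic functions on a connected open set $P\subset\mathbb R^6$. Let $f(t,p)$ be nowhere zero, continuous in $t\in\mathcal T$ and analytic in $p$. If $f(t,\cdot)$ is a unit of $\mathcal A$ for every $t$, then $f(t,p)/f(0,p)$ is independent of $p$.*

*Proof.* Adjoin $\mathrm i=\sqrt{-1}$ if necessary. Since $P$ is connected, $\mathcal A$ has no zero divisors, so $\mathcal A^\times/\mathbb C^\times$ is countable. For fixed $p,\tilde p\in P$, the ratio $f(t,p)/f(t,\tilde p)$ depends only on the class of $f(t,\cdot)$ in this group. It is continuous in $t$ and takes countably many values, so it is constant. ∎

### Variation at a Fixed Ghost

Let $\Psi$ be as in Lemma 2, restricted to a small product neighborhood $U\times P$ with $P$ connected. Primes denote evaluation at $z'=\Psi(z,p)$. Define
$$Q=R^\top R',\qquad \lambda_i=\|x_i\|/\|x_i'\|,$$
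so that $x_i=\lambda_ix_i'$. For position measurements, $\lambda_i=1$. A variation $\delta z$ produces the time-dependent twist
$$\xi(t)=g_z(t)^{-1}D_zg_z(t)\,\delta z. \tag{2}$$

**Lemma 4.** *Fix $z\in U$. There is a finitely generated real algebra $\mathcal A_0$ of analytic functions on $P$ that contains the coordinates of $p$ and, for every $t$, the entries of $\lambda_i[u_i]_\times Q$, $i=1,2$. For position measurements it also contains the entries of $Q$.*

*Proof.* In charts, put $J(p)=-(D_z\Psi)^{-1}D_p\Psi$. Let $\mathcal A_0$ be generated by the coordinates of $p$ and the entries of $J$. It does not depend on $t$.

The variation $(\delta z,\delta p)=(J\delta p,\delta p)$ leaves $z'$ fixed to first order. Differentiating $x_i=\lambda_ix_i'$ along it and multiplying by $R^\top$ gives
$$\delta p_i+\xi(p_i)=\frac{\delta\lambda_i}{\lambda_i}\,u_i+\lambda_iQ\,\delta p_i. \tag{3}$$
For fixed $z$, $t$ and $\delta p$, the left side has entries in $\mathcal A_0$, by (2). For position measurements the right side is $Q\,\delta p_i$. In general, multiply by $[u_i]_\times$ to remove its first term. Since $\delta p_i$ is arbitrary, both claims follow. ∎

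## IV. Position Vector Measurements

Two measured positions leave the rotation about the marker line free at each instant. This section shows that a model generically permits only a constant rotation.

For a unit vector $\nu$ and $\zeta=e^{\mathrm i\theta}$, the rotation by $\theta$ about $\nu$ is
$$\operatorname{Rot}(\nu,\zeta)=\zeta\,\Pi(\nu)+\nu\nu^\top+\zeta^{-1}\overline{\Pi(\nu)},\qquad \Pi(\nu)=\tfrac12\big(\mathbf I-\nu\nu^\top-\mathrm i[\nu]_\times\big).$$
The matrix $\Pi(\nu)$ is a Hermitian projector of rank one, and
$$\operatorname{tr}\Pi(\nu)\Pi(\nu')=\tfrac14(1+\nu\cdot\nu')^2. \tag{4}$$

**Lemma 5.** *Among sequences of $m$ unit vectors with $f_{j+1}\neq-f_j$, the Laurent polynomial $\operatorname{Rot}(f_1,\zeta)\cdots\operatorname{Rot}(f_m,\zeta)$ determines the sequence.*

*Proof.* The coefficient of $\zeta^m$ is $\Pi(f_1)\cdots\Pi(f_m)$. By (4), consecutive ranges are not orthogonal, so this product is nonzero. Its range is that of $\Pi(f_1)$, which determines $f_1$. Remove the first factor and repeat. ∎

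**Theorem 1.** *In any motion model, for almost every admissible $(z,p)$, every ghost $z'$ for position measurements satisfies $g_{z'}(t)=g_z(t)h$, where $h$ is a constant rotation about the marker line.*

*Proof.* The pose $g_z(t)^{-1}g_{z'}(t)$ fixes $p_1$ and $p_2$, so only its constancy needs proof. Suppose the theorem fails. Apply Lemma 2 to the open set $B$ on which this pose is nonconstant.

**Step 1: The change of angle does not depend on the markers.** Write $Q=\operatorname{Rot}(\nu,\zeta)$ with $\nu=d/\|d\|$. Then
$$\zeta=\tfrac12(\operatorname{tr}Q-1)-\tfrac{\mathrm i}2\operatorname{tr}([\nu]_\times Q).$$
Fix $z$. By Lemma 4, both $\zeta$ and $\bar\zeta=1/\zeta$ belong to $\mathcal A_0[\mathrm i,1/\|d\|]$ for every $t$. By Lemma 3,
$$\chi(t)=\zeta(t)/\zeta(0)$$
depends only on $z$, and not on $p$. The same argument applied to $\bar\Psi$ shows that $\chi$ also depends only on $z'$.

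Let $\chi$ now denote the function belonging to $z_0$. It is continuous and nonconstant, so it takes infinitely many values.

**Step 2: Chains of ghosts.** Fix an integer $m>N/2$. For unit vectors $\nu_1,\dots,\nu_m$ near $d_0/\|d_0\|$, where $d_0=p_{0,1}-p_{0,2}$, put
$$p^j=(p_{0,2}+\|d_0\|\nu_j,\ p_{0,2}).$$
Define
$$z_1=\Psi(z_0,p^1),\qquad z_2=\bar\Psi(z_1,p^2),\qquad z_3=\Psi(z_2,p^3),\ \dots$$
When every $p^j$ equals $p_0$, this chain alternates between $z_0'$ and $z_0$. It is therefore defined and continuous on an open set of $(\nu_1,\dots,\nu_m)$.

By Step 1, every link has the same function $\chi$. Thus
$$R_{z_{j-1}}(t)^\top R_{z_j}(t)=\operatorname{Rot}\big((-1)^{j-1}\nu_j,\chi(t)\big)\,C_j,$$
where $C_j$ is a constant rotation about $\nu_j$ that depends on $\nu_1,\dots,\nu_j$. Moving the constants to the right gives
$$R_{z_0}(t)^\top R_{z_m}(t)=\operatorname{Rot}(f_1,\chi(t))\cdots\operatorname{Rot}(f_m,\chi(t))\;C_1\cdots C_m, \tag{5}$$
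with $f_j=(-1)^{j-1}C_1\cdots C_{j-1}\nu_j$.

**Step 3: The chains fill too many dimensions.** Since $C_j\nu_j=\nu_j$, the equality $f_{j+1}=-f_j$ holds only if $\nu_{j+1}=\nu_j$. Restrict to the nonempty open set on which consecutive $\nu_j$ differ.

At $t=0$, equation (5) shows that $z_m$ determines $C_1\cdots C_m$. Since $\chi$ takes infinitely many values, $z_m$ then determines the Laurent polynomial of Lemma 5, and hence all the $f_j$. These determine $\nu_1,\nu_2,\dots$ in turn.

So an open subset of $(S^2)^m$ maps continuously and injectively into $Z$. Invariance of domain gives $2m\le N$, a contradiction. ∎

Informally, each time-varying rotation about a new axis adds two parameters, and a finite-dimensional model cannot absorb all of them.

## V. Unit Vector Measurements

With unit vectors, the two depths may also vary with time. Suppose Lemma 2 has been applied with $o=y$. Fix $z=z_0$, and put
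$$S=\lambda_1Q,\qquad \rho=\lambda_1/\lambda_2,\qquad n=u_1\times u_2.$$
These are functions of $t$ and $p\in P$. From $R'd=x_1'-x_2'$ it follows that
$$w:=Sd=u_1-\rho u_2,\qquad \|w\|^2=\lambda_1^2\|d\|^2. \tag{6}$$

### The Coefficient Algebra

Let $K$ be the fraction field of $\mathcal A_0$. Its elements are real meromorphic functions, so a sum of squares in $K$ vanishes only if every term does.

Since $K$ has characteristic zero, the six partial derivatives on $\mathbb R(p)$ extend to derivations of $K$. Choose such extensions $D_{ij}$, where $i=1,2$ indexes the marker and $j=1,2,3$ its coordinate. They need not agree with the analytic derivatives on all of $K$.

Inverting one nonzero element of $\mathcal A_0$ gives a finitely generated algebra $\mathcal A$ with three properties:

- It is integrally closed.
- It is closed under every $D_{ij}$.
- It contains $1/\|d\|^2$.

Indeed, the normalization of $\mathcal A_0$ is a finite module, so its generators have a common denominator. So do the derivatives of the generators of $\mathcal A_0$. The three properties persist when a further nonzero element is inverted.

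The following standard facts about a Noetherian integrally closed domain are used [19]. Its localizations at primes $\mathfrak p$ of height one are discrete valuation rings, and it is their intersection. Every nonzero nonunit lies in such a prime.

**Lemma 6.** *For each $t$, no prime of height one in $\mathcal A$ contains all three components of $n$. Consequently, if $f$ is meromorphic and $fn\in\mathcal A^3$, then $f\in\mathcal A$.*

*Proof.* Suppose $n=\pi\tilde n$, where $\pi$ generates the maximal ideal of $\mathcal A_{\mathfrak p}$ and $\tilde n\in\mathcal A_{\mathfrak p}^3$. Put $E_j=D_{1j}+D_{2j}$, and let $e_j$ be the standard basis. Then
$$d\times e_j=E_jn\equiv(E_j\pi)\,\tilde n\pmod\pi .$$
So $[d]_\times$ has rank at most one modulo $\pi$. But its principal $2\times2$ minors sum to the unit $\|d\|^2$, a contradiction.

If $fn\in\mathcal A^3$, then $f\in K$. In each $\mathcal A_{\mathfrak p}$ some component of $n$ is a unit, so $f$ lies in every $\mathcal A_{\mathfrak p}$. ∎

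**Lemma 7.** *There are positive functions $a(t)$ and $\gamma(t)$ such that*
$$\rho(t,p)=a(t)\rho(0,p),\qquad \lambda_1(t,p)=\gamma(t)\lambda_1(0,p).$$

*Proof.* **Step 1: $\rho$ is a unit.** By Lemma 4, $[u_1]_\times S$ and $\rho^{-1}[u_2]_\times S$ have entries in $\mathcal A$. Applied to $d$, they give $-\rho n$ and $-n/\rho$, by (6). Lemma 6 makes $\rho$ a unit for every $t$. Lemma 3 then gives
$$\rho=a(t)b,\qquad b=\rho(0,\cdot)\in\mathcal A.$$

**Step 2: $\lambda_1$ lies in $\mathcal A$.** For each column $s$ of $S$, both $u_1\times s$ and $u_2\times s$ now lie in $\mathcal A^3$. Cramer's identity reads
$$(n\cdot e_j)\,s=\big((s\times u_2)\cdot e_j\big)u_1+\big((u_1\times s)\cdot e_j\big)u_2+\big(u_1\cdot(u_2\times s)\big)e_j .$$
Its right side lies in $\mathcal A^3$, so Lemma 6 gives $s\in\mathcal A^3$. Hence
$$\lambda_1^2=\|s\|^2\in\mathcal A,\qquad \lambda_1^3=\det S\in\mathcal A. \tag{7}$$
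Thus $\lambda_1$ belongs to $K$ and is integral over $\mathcal A$, so $\lambda_1\in\mathcal A$.

**Step 3: $\lambda_1$ is a unit.** Put $v=(D_{11}b,D_{12}b,D_{13}b)$, which does not depend on $t$. If $v\neq0$, then $v\cdot v\ne0$ in $K$, and we invert it in $\mathcal A$. Lemma 6 remains valid for the enlarged algebra.

Suppose that, for some $t$, a prime $\mathfrak p$ of height one contains $\lambda_1$. Apply $D_{1j}$ to $w\cdot w=\lambda_1^2\|d\|^2$. The right side stays in $\mathfrak p$, and $D_{1j}w=e_j-a(t)v_ju_2$. Therefore
$$w\equiv\kappa v\pmod{\mathfrak p},\qquad \kappa=a(t)\,w\cdot u_2 .$$
Also $0\equiv w\cdot w\equiv\kappa^2\,v\cdot v$. Either $v=0$ or $v\cdot v$ is a unit, and in both cases $w\equiv0$. Then $n=w\times u_2\equiv0$, contrary to Lemma 6.

So $\lambda_1$ is a unit for every $t$, and Lemma 3 completes the proof. ∎

### Recovery of Depth

**Theorem 2.** *In any motion model with parallax, for almost every admissible $(z,p)$, every ghost for unit vector measurements is also a ghost for position measurements.*

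*Proof.* Otherwise apply Lemma 2 to the open set $B$ on which $c_z(t_1)\neq c_z(0)$ and the position outputs differ at some time. Use the notation above, and write
$$w=p_1-\mu,\qquad \mu(t)=c(t)+a(t)b(p)\big(p_2-c(t)\big).$$

For $p$ in a dense subset of $P$, two conditions hold:

1. The point $p_2$ is off the line through $c(0)$ and $c(t_1)$.
2. The function $b(\cdot,p_2)$ is constant on some smooth surface $\Sigma$ through $p_1$.

For the second, take a level surface where $\nabla_{p_1}b\neq0$. If this gradient vanishes identically, take any small surface.

Fix such a $p$. Moving the first marker along $\Sigma$ does not change $\mu(t)$. By (6) and Lemma 7,
$$\|q-\mu(t)\|=\gamma(t)\,\|q-\mu(0)\|\qquad(q\in\Sigma,\ t\in\mathcal T).$$
If $\mu(t)\ne\mu(0)$, this equation defines a sphere of Apollonius or a plane, and $\mu(t)$ is the inverse or mirror image of $\mu(0)$ in it. The surface $\Sigma$ lies in at most one sphere or plane. Hence $\mu(t)$ takes at most two values, and by continuity it is constant.

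It follows that
$$p_2-\mu(t)=(1-\rho(t,p))\,(p_2-c(t))$$
is constant in $t$. At times $0$ and $t_1$ it is a multiple of two independent vectors, so it is zero. Admissibility gives $\rho=1$ for all $t$. Then $w=d$, and (6) gives $\lambda_1=\lambda_2=1$.

By continuity this holds on all of $P$. At $p_0$ it contradicts the choice of $B$. ∎

### Observability Conditions

A *similarity* is a map $\tau q=sHq+q_0$ with scale $s>0$ and $H\in SO(3)$. The main result can now be stated.

**Theorem 3.** *In any motion model with parallax, almost every admissible $(z,p)$ has the following property. If an admissible $(z',p')$ produces the same two unit vector tracks on $\mathcal T$, then there is a constant similarity $\tau$, of scale $s$, such that*
$$p_i'=\tau p_i,\qquad g_{z'}(t)\,\tau q=s\,g_z(t)\,q\qquad(q\in\mathbb R^3,\ t\in\mathcal T). \tag{8}$$
*In particular, if $p'=p$, then $g_{z'}=g_zh$ for a constant rotation $h$ about the marker line.*

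*Proof.* The case $p'=p$ is Theorem 2 combined with Theorem 1.

For the general case, enlarge the model. For a similarity $\sigma$ of scale $s_\sigma$, define
$$\tilde g_{z,\sigma}(t)\,q=s_\sigma^{-1}\,g_z(t)\,\sigma q .$$
This is a rigid motion with camera center $\sigma^{-1}c_z$. The similarities form a connected Lie group, so these motions form a model with parallax. The unit vector tracks of $((z,\sigma),\sigma^{-1}p)$ are those of $(z,p)$.

Suppose $(z',p')$ has the same tracks as $(z,p)$. Given $\sigma$, choose a similarity $\sigma'$ with $\sigma'\sigma^{-1}p_i=p_i'$ for $i=1,2$. Then $(z',\sigma')$ is a ghost of $((z,\sigma),\sigma^{-1}p)$ in the enlarged model.

Unless that pair lies in the exceptional null set of the case already proved, $\tilde g_{z',\sigma'}=\tilde g_{z,\sigma}h$ with $h$ fixing both points $\sigma^{-1}p_i$. Then $\tau=\sigma'h^{-1}\sigma^{-1}$ satisfies (8).

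So if $(z,p)$ violates the theorem, $((z,\sigma),\sigma^{-1}p)$ is exceptional for every $\sigma$. The map $(z,\sigma,p)\mapsto(z,\sigma,\sigma^{-1}p)$ is a diffeomorphism. By Fubini's theorem the violating pairs form a null set. ∎

Equation (8) says that the two camera trajectories differ only by the choice of target frame and unit of length.

**Corollary 1.** *In any motion model with parallax, for almost every $z$ and almost every three known markers off the camera path, the three unit vector tracks determine the motion globally.*

*Proof.* The first two markers give $g_{z'}=g_zh$. The points $p_3$ and $hp_3$ lie on the same ray from $c(0)$ and on the same ray from $c(t_1)$. For almost every $p_3$ these rays meet only at $p_3$, and $p_3$ is off the marker line. Hence $hp_3=p_3$ and $h$ is the identity. ∎

Thus no prior estimate is needed to choose among the three-point solutions. Continuous measurement is not needed either.

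**Corollary 2.** *Suppose $g_z(t)$ is also jointly analytic in $z$ and in $t$ near $\mathcal T$. Fix an admissible $(z,p)$. For almost every choice of $N+7$ frame times, any admissible $(z',p')$ with the same unit vectors in those frames has the same tracks on $\mathcal T$. For known markers, $N+1$ frames suffice.*

*Proof.* Consider the tuples $(z',p',t^1,\dots,t^M)$, with interior times, for which the tracks differ but agree at every $t^j$. By Lemma 1 they form a countable union of submanifolds. Distinct analytic tracks agree at finitely many times, so the projection to $(z',p')$ has finite fibers. Each submanifold therefore has dimension at most $N+6$, or $N$ when $p'=p$ is imposed. Its projection to $\mathcal T^M$ is null if $M$ is larger. ∎

## VI. Motion Model Design

From here on the markers are known and the measurements are unit vectors. It remains to decide which models exclude the constant rotation $h$.

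Let $V_z$ be the space of twist functions (2), and let $\mathfrak s_z\subset V_z$ consist of the constant ones. The dimensions of $V_z$ and $V_z+\mathfrak{se}(3)$ are ranks of analytic families. Both are therefore maximal on an open set $Z_0$ of full measure. Define the *anchoring rank*
$$\alpha=\dim\big(V_z+\mathfrak{se}(3)\big)-\dim V_z=6-\dim\mathfrak s_z\qquad(z\in Z_0).$$
It counts the independent displacements of the target frame that the model detects. It does not involve the markers. It is also unchanged when all motions are multiplied on the left by one known motion, such as that of the camera.

**Theorem 4.** *In a motion model with parallax, the following hold for almost every admissible $(z,p)$.*

1. *If $\alpha=0$, the system is not locally observable. Every small rotation $h$ about the marker line gives a ghost with motion $g_zh$.*
2. *If $\alpha\ge1$, the system is locally observable. Moreover, a variation $\delta z$ that leaves the tracks stationary has $\xi=0$.*
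3. *If $\alpha\geq2$, the system is globally observable.*

*Proof.* **Case 1.** The family of maps $(z,h)\mapsto g_z(t)h$, $t\in\mathcal T$, has constant rank $\dim(V_z+\mathfrak{se}(3))$ on $Z_0\times SE(3)$. That many independent matrix entries locally determine all the others. If $\alpha=0$, varying $z$ alone gives these entries any nearby values. So for every $h$ near the identity, $g_zh=g_{z'}$ for some $z'$ near $z$. Rotations about the marker line leave the tracks unchanged.

**Case 2.** Let $\ell(q)=d\times(q-p_2)$ be the twist about the marker line. It is polynomial in $p$, and such twists span $\mathfrak{se}(3)$. So $\ell\notin\mathfrak s_z$ for almost every $p$. Since $\dim V_z$ is constant on $Z_0$, this persists for nearby parameters.

At a regular pair, the nearby ghosts form a connected manifold, with coordinates $\eta$. Its tangent space consists of the variations that leave the tracks stationary. By Theorem 3, $g_{z'}=g_zh(z')$ on this manifold. The twist of any tangent vector at $z'$ is thus a multiple of $\ell$ lying in $\mathfrak s_{z'}$, and so it is zero. Hence $h(z')$ is the identity.

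**Case 3.** Suppose the claim fails. By Theorem 2, Lemma 2 applies with $o=x$ and $B=\{z\in Z_0,\ g_{z'}\ne g_z\}$. By Theorem 1 and continuity, $g_{\Psi(z,p)}=g_zh(z,p)$ near $(z_0,p_0)$, where $h$ is constant in time and is not the identity.

Fix $z=z_0$ and take the variations of Lemma 4. They leave $z'$ fixed to first order in $g_z=g_{z'}h^{-1}$, so their twists $\xi$ are constant and lie in $\mathfrak s_z$. Equation (3) becomes
$$\xi(p_i)=(Q-\mathbf I)\,\delta p_i .$$
The range of $Q-\mathbf I$ is $d^\perp$. Hence the image of $\mathfrak s_z$ under $\xi\mapsto(\xi(p_1),\xi(p_2))$ contains the four-dimensional space $d^\perp\times d^\perp$.

Since $\dim\mathfrak s_z\le4$, the dimension is four and the image equals that space. So every $\xi\in\mathfrak s_z$ satisfies $\xi(p_1)\cdot(p_1-p_2)=0$ for all $p\in P$. Varying $p_2$ and then $p_1$ gives $\xi=0$, a contradiction. ∎

For second-order models the anchoring rank has a direct meaning. Differentiating (1) gives
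$$\dot\xi=g^{-1}\,\delta\omega\,g,$$
so $\xi$ is constant exactly when the velocity history $\omega(\cdot)$ is stationary. Also $\delta z\mapsto\xi$ is injective. Thus $\alpha$ is the maximal rank of the map
$$g(0)\mapsto\omega(\cdot),\qquad \omega(0)\text{ fixed}. \tag{9}$$
In particular, $\alpha\ge\operatorname{rank}D_gF(0,z)$ for every $z\in Z$.

**Theorem 5.** *Consider a second-order model with two known markers.*

1. *The anchoring rank is zero if and only if $D_gF\equiv0$. In every other case, for almost every admissible $(z,p)$, the state is locally observable and the observability codistribution has rank $12$.*
2. *Suppose $Z$ is the whole state space. The state is globally observable for almost every admissible $(z,p)$ if and only if $\alpha\ge2$. If $\alpha=1$, almost every admissible $(z,p)$ has a ghost other than $z$.*

*Proof.* **Part 1.** If $D_gF\equiv0$, then $\delta\omega(0)=0$ implies $\delta\omega\equiv0$, so $\alpha=0$.

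Conversely, let $\alpha=0$. Every constant twist then arises from a variation with $\delta\omega\equiv0$. So $D_gF$ vanishes along all solutions starting in $Z$. These fill a set of times and states with nonempty interior, and analyticity gives $D_gF\equiv0$.

The output is analytic in $t$. The kernel of the codistribution spanned by the differentials of its Lie derivatives therefore consists of the variations that leave the tracks stationary. Theorem 4 shows that this kernel is zero when $\alpha\geq1$.

**Part 2.** By Theorem 4, only $\alpha=1$ remains. Let $f$ range over the countably many components of $\omega(t)$ at rational times. Regard each as a function of $g_0=g(0)$, with $\omega(0)$ fixed. By the theorems of Sard and Fubini, almost every $z$ has this property: whenever $df(g_0)\ne0$, the number $f(g_0)$ is a regular value of $f$.

Let $C$ be the circle of poses $g_0h$, with $h$ a rotation about the marker line. For almost every $p$ we have $\ell\notin\mathfrak s_z$, so some $f$ has nonzero derivative along $C$ at $g_0$. Let $\Sigma$ be the component through $g_0$ of the level set of $f$. It is a cooriented hypersurface and a closed subset of $SE(3)$. The map (9) has rank at most one everywhere, and $df\neq0$ on $\Sigma$. Hence the whole velocity history is constant on $\Sigma$.

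The oriented intersection number with $\Sigma$ is a homomorphism from $\pi_1(SE(3))=\mathbb Z/2$ to $\mathbb Z$, so it is zero. The circle $C$ crosses $\Sigma$ transversally at $g_0$, and must therefore meet it at another point $g_0h$. The solution starting at $(g_0h,\omega(0))$ has the same velocity history. It thus equals $g_zh$, and it has the same tracks. ∎

Together with Corollary 1, this shows that such a model generically needs a third marker for global observability exactly when $\alpha\le1$.

## VII. Examples

### Constant Dual Velocity

For $F=0$ the anchoring rank is zero. Three known markers are generically necessary and sufficient. The same holds for every $F$ that depends only on time and dual velocity.

### Newton–Euler Dynamics

Let the camera have a known $C^1$ motion. In inertial coordinates, let $R$ be the attitude of the target, $\Omega$ its angular velocity, and $r,v$ the position and velocity of its center of mass. The inertia is known and may be spherical.

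Suppose $\dot v=f(t,R,r,v)$, with $f$ analytic for $(R,r,v)$ in a connected open set. Allow any analytic torque defined on that set for all $\Omega$. This covers gravity, body-fixed thrust and attitude feedback. As before, $Z$ is a connected open set of initial states whose solutions exist on $\mathcal T$.

**Corollary 3.** *For this model, two known markers determine the pose and velocity globally, for almost every initial state and admissible placement.*

*Proof.* Parallax holds because the initial velocity is free. Compute $\alpha$ in the inertial frame. If a pure translation $q_0$ belongs to $\mathfrak s_z$, then $\delta R=0$ and $\delta r=Rq_0$ at all times. Differentiating twice shows that $\delta r(0)$ lies in the kernel of
$$\mathbf M=[\dot\Omega]_\times+[\Omega]_\times^2-D_rf-D_vf\,[\Omega]_\times ,$$
evaluated at $t=0$.

Fix $(R,r,v)$. For unit vectors $q\perp\Omega$, the skew term drops out of the quadratic form, and
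$$q^\top\mathbf Mq=-\|\Omega\|^2+O(1+\|\Omega\|).$$
So $\mathbf M$ has rank at least two for large $\|\Omega\|$, and hence at almost every state by analyticity. Then $\mathfrak s_z$ meets the translations in dimension at most one, which gives $\dim\mathfrak s_z\le4$. Apply Theorem 4. ∎

The two-marker interval simulated in [1] is therefore not unobservable because of the marker count alone. The target there spins about a fixed axis and translates along it. An almost-everywhere result does not decide that special state.

### Unknown Inertia

Consider a model with parallax. Suppose that, in a frame of known motion relative to the camera, a known target point $q_0$ follows a polynomial path of bounded degree. The attitude $R$ in that frame may follow any model in which it is not always constant. A free target with unknown inertia and known center of mass is one example.

For $\xi\in\mathfrak s_z$, the variation $R(t)\xi(q_0)$ is a polynomial of constant norm, so it is constant. For almost every $z$ this confines $\xi(q_0)$ to a line. Hence $\alpha\ge2$, and two known markers generically determine the motion globally.

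### Anchoring Rank One

Write the twist as the vector field $q\mapsto\Omega\times q+\beta$, and take
$$\dot\Omega=0,\qquad \dot\beta=\operatorname{tr}\big(e^{-t[\Omega]_\times}R\big)\,e_1 .$$
Then $\beta(t)=\beta(0)+t\operatorname{tr}R(0)\,e_1$, so $\alpha=1$. Generically the rank condition holds with two markers, and yet a ghost exists.

### One Track

Let $A(t)$ be a quaternion polynomial of degree at most one with no zero on $\mathcal T$. Let $B(t)$ be a vector polynomial of degree at most two. The motions
$$q\mapsto\frac{AqA^*+B}{\|A\|^2}$$
form a model with parallax. The track of $p_1$ is the direction of $Ap_1A^*+B$. Any change of $A$ can be compensated in $B$, so one track says nothing about the attitude. The number two in Theorem 3 cannot be lowered.

### The Plane

Identify the plane with $\mathbb C$. Consider the motions $q\mapsto(Aq+B)/|A|$, where $A$ and $B$ are complex polynomials of degree at most one and $A$ has no zero on $\mathcal T$.

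Multiply $Ap_1+B$ by a real number $s\ne1$ near one, and keep $Ap_2+B$ fixed. This gives another motion of the same form with the same two tracks. The depth of $p_2$ is divided by
$$\left|1+(s-1)\frac{p_1-c(t)}{p_1-p_2}\right|,$$
which generically varies with time. Theorem 3 thus fails for a planar world. Its proof uses the odd dimension in (7).

## VIII. Conclusion

For every connected finite-dimensional analytic motion model with parallax, two feature tracks generically determine structure and motion up to a constant similarity. With known markers, three generically remove all ambiguity, and two do so whenever the anchoring rank is at least two. For second-order dynamics, pose dependence of the dual acceleration is exactly what makes two markers generically sufficient for local observability.

These results assume a calibrated camera, a correct model and exact measurements, and they exclude a null set of motions and placements. They do not bound sensitivity to noise or prove convergence of a filter. Quantifying the conditioning, and choosing the two markers to optimize it, are the natural next steps.
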